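\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,longtable}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Srel}{S_{\mathrm{rel}}}
\newcommand{\ps}{p^{\mathrm s}}
\newcommand{\pd}{p^{\mathrm d}}

\begin{document}
\title{Optimal transport regularization reconstructs separated moving cells from PET data at the static rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
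\maketitle

\begin{abstract}
Moving radiolabelled cells can be reconstructed from positron emission tomography (PET) data by penalizing the Poisson likelihood with the Benamou--Brenier energy. This convex method is known to converge as the intensity $q$ tends to infinity. We determine the rate for finitely many cells of finite kinetic energy that stay away from each other and from the boundary. We assume a smooth positron range kernel, a positive scatter fraction, sufficiently small but fixed detectors, and time bins no longer than $\sqrt\beta$, where $\beta$ is the regularization weight. For small $\beta\ge q^{-2/3}$ the expected squared unbalanced Wasserstein error is $O(\beta+(\beta q^2)^{-1/3})$, and this order is exact whenever some cell moves. For $\beta\simeq q^{-1/2}$ this error and the error of all $C^2$ spacetime averages are $O(q^{-1/2})$. No method does better even for cells at rest, whereas the worst-case squared Wasserstein error of framewise methods is at least of order $q^{-2/5}$.
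\end{abstract}

\section{Introduction}
Positron emission tomography (PET) is sensitive enough to detect single radioactively labelled cells, and one would like to follow such cells through the body. The data is a Poisson point process. Each event consists of a time and a pair of detectors. Unless a photon was scattered, it indicates that at this time some cell was close to the line joining the two detectors. If the cells move, then no two events refer to the same configuration.

Schmitzer, Sch\"afers and Wirth \cite{SSW}, see also \cite{MSW}, proposed to reconstruct the tracer distribution $\rho=\mathrm dt\otimes\rho_t$ on $[0,1]\times D$ as a minimizer $\hat\rho$ of the convex functional
\begin{equation}\label{eq:J}
J(\rho)=\|\rho\|-\frac1q\int\log(B\rho)\dd E_q+\beta S(\rho).
\end{equation}
Here $\|\rho\|$ is the total mass, $E_q$ is the list of events, $q$ is proportional to their expected number, and $B$ is the forward operator including the binning in time. The regularizer is the Benamou--Brenier energy
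\begin{equation}\label{eq:S}
S(\rho)=\min\left\{\int_0^1\!\!\int_D|v_t|^2\dd\rho_t\dd t\ \middle|\ \partial_t\rho+\operatorname{div}(v\rho)=0\right\},\qquad\rho\ge0,
\end{equation}
with no flux through $\partial D$. The number of cells is not an input of the method.

Mauritz and Wirth \cite{MW} computed the $\Gamma$-limit of \eqref{eq:J}. They deduced that $\hat\rho$ converges weakly-* to the ground truth $\rho^\dagger$ if $q\to\infty$ while $\beta$, the detectors and the time bins shrink at suitable speeds. They single out convergence rates as the next problem and note that even the appropriate metric is unclear. Behind this problem are three practical questions: how much accuracy is lost because the cells move, how should $\beta$ be chosen, and what is gained over reconstructing frame by frame?

In this article we answer these questions for finitely many separated cells. We measure the error by the time integral $\err(\hat\rho)$ of a squared unbalanced Wasserstein distance. If at least one cell moves, the detectors are below a fixed size, and the time bins are no longer than $\sqrt\beta$, then
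\begin{equation}\label{eq:main}
\E\,\err(\hat\rho)\simeq\beta+(\beta q^2)^{-1/3}\qquad\text{for small }\beta\ge q^{-2/3}.
\end{equation}
The best weight is $\beta\simeq q^{-1/2}$. It gives the error $q^{-1/2}$, which is the minimax rate for cells known to be at rest. With the same weight, all $C^2$ averages $\int\varphi\dd\hat\rho$ converge at the parametric rate $q^{-1/2}$, as if the position of every decay had been observed. In these error measures, neither the unknown trajectories nor the smoothing by the forward operator affects the exponent.

The usual argument for variational regularization compares $J(\hat\rho)$ with $J(\rho^\dagger)$. For our problem it gives $\E\,\err(\hat\rho)\lesssim q^{-1/3}$, since it measures the full misfit in data space, and that misfit is dominated by the fluctuations of the estimated trajectories. We compare $\hat\rho$ with a sparse measure built from $\hat\rho$ itself. This competitor shares the fluctuations, so they cancel. It also saves the kinetic energy of all motion relative to the cells, and the saving controls the remaining noise.

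Well-posedness and sparsity of minimizers for Benamou--Brenier regularization are studied in \cite{BF,BCFR}. Error estimates for moving particles were obtained in \cite{AARW,HSW} for straight trajectories and deterministic noise, and we take our error measure from \cite{HSW}. Rates for Poisson data under variational source conditions are given in \cite{WH}. In the static case, the Wasserstein rate $n^{-1/4}$ for overfitted finite mixtures goes back to \cite{Chen}; see \cite{HK,WY} for uniform rates. Zhang and Volgushev \cite{ZV} recently proved it without logarithmic loss for the nonparametric maximum likelihood estimator in Gaussian and Poisson mixtures. Their result is the closest static counterpart of \eqref{eq:main}. Projecting out nuisance directions is a classical device of semiparametric statistics, used with penalized likelihoods in \cite{MvdG}, and $\sqrt n$-consistent proportions in mixtures of a known number of regression curves appear in \cite{XY}. We are not aware of an earlier rate for \eqref{eq:J}.

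\subsection{Contributions of the article}
All results concern the scanner model of Section~\ref{sec:notation}, with a smooth positron range kernel and a positive scatter fraction.
\begin{itemize}
\item Section~\ref{sec:PPP} bounds the Poisson noise on time-dependent test functions that may depend on the data.
\item Section~\ref{sec:BB} contains the main deterministic tool. It collapses a measure close to $K$ separated cells onto $K$ curves of constant mass and estimates the remainder by the energy saved.
\item Section~\ref{sec:forward} shows that the forward operator is Lipschitz stable at $K$-atomic measures once the detectors are below a size depending on $K$. Hence we assume no source condition, and the detectors need not shrink as $q\to\infty$.
\item Section~\ref{sec:rates} proves the upper bounds, for such detectors and for time bins no longer than $\sqrt\beta$. Theorem~\ref{thm:coarse} gives the rate $q^{-2/3}$ in a squared time-resolved dual norm for $K$ cells of finite energy that may meet. Theorem~\ref{thm:main}, the main result, gives the parametric rate for separated cells. Their momentum converges as well (Corollary~\ref{cor:momentum}).
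\item Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main}, the minimax optimality of both rates, and the barrier $q^{-2/5}$ for framewise methods. It also shows that the rate $q^{-1/2}$ for $\err$ cannot hold uniformly without separation.
\end{itemize}
We do not track how the constants depend on the number of cells or on their distance. Diffuse tracer is covered only as a small perturbation.

\subsection{Preliminaries and notation}\label{sec:notation}
Let $D\subset\R^3$ be compact and convex with nonempty interior. We write $\mu(\varphi)=\int\varphi\dd\mu$, and $\nabla_b$ for the functional $\varphi\mapsto\nabla\varphi(b)$. The total variation norm is $\|\cdot\|$, the norm of $L^p([0,1])$ is $\|\cdot\|_p$, and the norm of the dual of $C^n(D)$ is $\|\cdot\|_{-n}$. For a curve $\theta$ in this dual space, $\|\dot\theta\|_{-n}\le W$ means $\|\theta_t-\theta_s\|_{-n}\le\int_s^tW$ for all $s<t$.

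The functional $S$ is convex and positively $1$-homogeneous. If $S(\rho)<\infty$, then $\rho_t$ has constant mass and is weakly-* continuous \cite[Ch.\,4--5]{San}. With $v$ the optimal velocity in \eqref{eq:S},
\begin{equation}\label{eq:chain}
\ddt\int\psi\dd\rho_t=\int(\partial_t+v_t\cdot\nabla)\psi\dd\rho_t
\end{equation}
for $\psi\in C^1$. By mollifying $\gamma$, this extends to $\psi(t,x)=\Psi(\gamma(t),x)$ with $\Psi\in C^1$ and $\gamma\in H^1$.

\paragraph{The scanner.} We use the model of \cite[Sec.\,4]{MW}, with attenuation absorbed into $q$ and $\beta$ and with unbiasing factor one. The positron range kernel $G\in C_c^\infty(\R^3)$ is a probability density. The scanner $\mathcal D$ is compact and convex with smooth boundary and contains $D+\operatorname{supp}G$ in its interior. Let $\nu$ be the normalized surface measure on $Y=\partial\mathcal D\times\partial\mathcal D$. With probability $\ps\in(0,1)$, a decay at $x$ is scattered and produces a $\nu$-distributed pair $y\in Y$. With probability $\pd=1-\ps$, the pair $y$ consists of the endpoints of the chord through $x+X$ in direction $\vartheta$, where $X\sim G$ and $\vartheta$ is independent and uniform on the sphere. By \cite[Lemma 4.2]{MW}, the $\nu$-density of $y$ is
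\[
k_0(x,y)=\ps+\pd g(y)\int_{\text{line through }y}G(z-x)\dd\mathcal H^1(z)
\]
with a bounded function $g$. The detectors form a finite partition of $\partial\mathcal D$ into sets of positive area, and $k(x,\cdot)$ is obtained by averaging $k_0(x,\cdot)$ over each detector pair. We also allow ideal detectors, $k=k_0$, which count as having diameter zero. Uniformly in the choice of detectors,
\begin{equation}\label{eq:kernel}
k\ge\ps,\qquad\int k(x,y)\dd\nu(y)=1,\qquad\sup_y\|k(\cdot,y)\|_{C^n(D)}<\infty\quad\text{for all }n.
\end{equation}
We set $A\theta(y)=\theta(k(\cdot,y))$. The time bins are intervals of length at most $\tau$ that partition $[0,1]$. For a curve $\theta$, the function $B\theta(t,y)$ is the average of $A\theta_s(y)$ over all $s$ in the bin of $t$. We allow $\tau=0$, meaning $B=A$.

\paragraph{The data.} Since \eqref{eq:J} only uses the detector pair of each event, we may take $E_q$ to be a Poisson point process on $[0,1]\times Y$ with intensity measure
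\[
q\,(A\rho_t^\dagger+e)\dd t\dd\nu\ge0,\qquad q\ge1.
\]
The function $e$ is a model error, and the main case is $e=0$. We fix $K\in\mathbb N$ and $L\ge1$ and always assume
\[
L^{-1}\le\|\rho^\dagger\|\le L,\qquad S(\rho^\dagger)<\infty,\qquad|e|\le(2L)^{-1}.
\]
We write $\Delta=\|e\|_{L^2(\mathrm dt\otimes\nu)}$. Minimizers of $J$ exist by the direct method, cf.\ \cite[Thm.\,5.1]{MW}, and $\hat\rho$ denotes any measurable choice of them.

\begin{definition}[Separated cells]
For $r>0$ let $\Cl=\Cl(K,L,r)$ consist of all $\rho^\dagger_t=\sum_{i=1}^Km_i\delta_{\gamma_i(t)}$ such that $m_i\ge L^{-1}$, $\sum_im_i\le L$, $\|\dot\gamma_i\|_2\le L$, and for every $t$ the balls $B_{3r}(\gamma_i(t))$ are disjoint subsets of $D$.
\end{definition}

\paragraph{The error measures.} With $\mathbb W_2$ the Wasserstein-2 distance, we set as in \cite{HSW}
\[
\T(\mu,\lambda)=\inf_{\mu'\ge0,\ \|\mu'\|=\|\lambda\|}\left(\mathbb W_2^2(\mu',\lambda)+\|\mu-\mu'\|\right),\qquad
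\err(\rho)=\int_0^1\T(\rho_t,\rho_t^\dagger)\dd t.
\]
We also use the norm $\|\cdot\|_{(C^2)^*}$ of the dual of $C^2([0,1]\times D)$.

Unless stated otherwise, the constants in $\lesssim$, $\simeq$, $O(\cdot)$ and the generic constants $C,c_0>0$ depend only on $D,\mathcal D,G,\ps,K,L$ and, where $\Cl$ is involved, on $r$. The following symbols recur.

\begin{longtable}{@{}lp{12.5cm}}
$a$ & Speed bound $a(t)=1+\|v_t\|_{L^2(\rho_t)}+\|v_t^\dagger\|_{L^2(\rho_t^\dagger)}$, where $v,v^\dagger$ are the optimal velocities of $\rho,\rho^\dagger$. From Section~\ref{sec:rates} on, $\rho=\hat\rho$.\\
$\xi$, $z_h$ & Centred noise and its size on the time scale $h$ (Section~\ref{sec:PPP}).\\
$\chi_i$ & Cutoff functions that move with the cells (Section~\ref{sec:BB}).\\
$j$, $\rho^j$ & Tangent vector and associated sparse measure (Section~\ref{sec:BB}).\\
$\omega$ & Reconstruction error $\hat\rho-\rho^\dagger$.\\
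$\Lambda$ & Derivative of the data term at $\hat\rho$ (Section~\ref{sec:rates}).
\end{longtable}

\section{Poisson point processes}\label{sec:PPP}
We need to test the noise $\xi=E_q/q-(A\rho^\dagger+e)\dd t\dd\nu$ against quotients that involve the reconstruction. Throughout the section let $n=2K+1$, and set
\[
\mathcal F=\left\{\prod_{l=1}^3\frac{A\theta_l}{A\mu_l}\ \middle|\ \|\theta_l\|_{-n}\le1,\ \mu_l\text{ a probability measure on }D\right\}.
\]
The choice $\theta_l=\mu_l$ shows that $\mathcal F$ also contains the products with fewer factors. For $\max\{\tau,1/q\}\le h\le1$ we fix a partition $\mathcal I_h$ of $[0,1]$ into intervals, called windows, that are unions of time bins and have lengths in $[h,3h]$. For $t\in I\in\mathcal I_h$ let
\[
Z_I=\sup_{I'\subset I\text{ interval}}\ \sup_{f\in\mathcal F}|\xi(1_{I'}\otimes f)|,\qquad z_h(t)=Z_I/|I|.
\]

\begin{lemma}[Local noise level]\label{lem:level}
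We have $\E z_h(t)^8\lesssim(qh)^{-4}$ for all $t$. Moreover, there is a constant $C_0$ with $\Prob\big(\|z_h\|_2^2>C_0/(qh)\big)\lesssim h^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel} the functions $k(\cdot,y)$ form a precompact subset of $C^n(D)$. Hence $\mathcal F$ is separable in the supremum norm, and all suprema are measurable. The process $t\mapsto\sup_f|\xi(1_{I\cap[0,t]}\otimes f)|$ is a right-continuous submartingale. By Doob's inequality it suffices to treat $I'=I$. Subtracting an independent copy of $E_q$ and using Jensen's inequality, we get
\[
\E Z_I^8\lesssim q^{-8}\,\E\sup_{f\in\mathcal F}\Big|\sum_{l=1}^N\epsilon_lf(y_l)\Big|^8.
\]
Here $y_1,\dots,y_N$ are the detector pairs of the events of both copies in $I$, the $\epsilon_l$ are independent random signs, and $N$ is Poisson distributed with mean $O(qh)$.

Fix the $y_l$. Call a uniformly bounded class $\mathcal G$ small if $\sup_{f\in\mathcal G}|\sum_l\epsilon_lf(y_l)|$ has $L^8$-norm $O(\sqrt N)$. For the class $\{A\theta\mid\|\theta\|_{-n}\le1\}$ this supremum equals
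\[
\Big\|\sum_l\epsilon_lk(\cdot,y_l)\Big\|_{C^n(D)}\lesssim\Big\|\sum_l\epsilon_lk(\cdot,y_l)\Big\|_{H^{n+2}(D)},
\]
so it is small by the Kahane--Khintchine inequality \cite[Thm.\,4.7]{LT}. Sums of small classes are small. By the contraction principle \cite[Thm.\,4.12]{LT}, so are their images under Lipschitz functions on $\R$. This covers the reciprocals of $A\mu\ge\ps$, and it covers products because $4ff'=(f+f')^2-(f-f')^2$. Thus $\mathcal F$ is small, and $qh\ge1$ gives $\E Z_I^8\lesssim q^{-8}\E N^4\lesssim(h/q)^4$.

Finally, $qh\|z_h\|_2^2$ is an average, with weights $|I|\le3h$, of independent variables with bounded fourth moments. Its mean is $O(1)$ and its fourth central moment is $O(h^2)$. Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}[Noise on time-dependent quotients]\label{lem:noise}
Let $\theta,\theta'$ be curves in $C^n(D)^*$, and let $\mu,\mu'$ be curves of nonnegative measures of mass $\gtrsim1$. Suppose that $\|\theta'_t\|_{-n}\lesssim1$, that $\|\dot\theta\|_{-n}\lesssim W$, and that $\|\dot\theta'\|_{-n},\|\dot\mu\|_{-n},\|\dot\mu'\|_{-n}\lesssim W'$. Assume one of the following:
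\begin{enumerate}[label=(\alph*)]
\item $\|W'\|_1\lesssim1$;
\item $W'\le W$ and $\sup_t\|\theta_t\|_{-n}\lesssim1$.
\end{enumerate}
Then, for every realization of the data,
\[
\left|\xi\left(\frac{B\theta}{B\mu}\,\frac{B\theta'}{B\mu'}\right)\right|\lesssim\int_0^1z_h\,\big(\|\theta_t\|_{-n}+hW\big)\dd t.
\]
Taking $\theta'=\mu'$ constant gives the same bound without the second factor.
\end{lemma}
\begin{proof}
Let $\tau>0$ and fix a window $I$. Let $f_1,f_2,\dots$ be the values of the integrand on the bins of $I$, and let $I_l$ be the union of these bins from the $l$th on. The contribution of $I$ is
\[
\xi(1_I\otimes f_1)+\sum_{l\ge2}\xi\big(1_{I_l}\otimes(f_l-f_{l-1})\big).
\]
We change the bin averages of $\theta,\theta',\mu,\mu'$ one at a time, using
\[
\frac1{A\mu_l}-\frac1{A\mu_{l-1}}=-\frac{A(\mu_l-\mu_{l-1})}{A\mu_l\,A\mu_{l-1}}
\]
for the denominators. This writes $f_l-f_{l-1}$ as a sum of four multiples of elements of $\mathcal F$. Averaging over bins does not increase the variation of a curve. The contribution of $I$ is therefore at most
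\[
CZ_I\left(\int_IW+\sup_I\|\theta_t\|_{-n}\Big(1+\int_IW'\Big)\right)\lesssim Z_I\left(\int_IW+\sup_I\|\theta_t\|_{-n}\right),
\]
where we used (a) or (b). Now insert $\sup_I\|\theta_t\|_{-n}\lesssim|I|^{-1}\int_I\|\theta_t\|_{-n}+\int_IW$ and sum over $I$. For $\tau=0$, subdivide the windows into bins and let their length tend to zero; the integrand converges uniformly.
\end{proof}

\section{Benamou--Brenier regularization}\label{sec:BB}
This section is deterministic. Let $\rho^\dagger\in\Cl$, so that $v_t^\dagger(\gamma_i(t))=\dot\gamma_i(t)$. Fix a smooth function $\chi$ with $1_{B_r(0)}\le\chi\le1_{B_{2r}(0)}$ and set
\[
\chi_i(t,x)=\chi(x-\gamma_i(t)),\qquad\chi_0=1-\sum_{i=1}^K\chi_i,\qquad O_t=D\setminus\bigcup_{i=1}^KB_r(\gamma_i(t)).
\]
We suppress the argument $t$ where possible. Sums over $i$ run from $1$ to $K$.

\begin{lemma}[Properties of the error measure]\label{lem:T}
Let $\mu\ge0$, $\lambda=\rho_t^\dagger$ and $\T=\T(\mu,\lambda)$.
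\begin{enumerate}[label=(\alph*)]
\item $\big|\|\mu\|-\|\lambda\|\big|\le\T$ and $\|\mu-\lambda\|_{-1}\lesssim\T+\sqrt\T$.
\item If $\nabla\psi(\gamma_i)=0$ for all $i$, then $|(\mu-\lambda)(\psi)|\lesssim\|\psi\|_{C^2}\T$.
\item $\T\le\mu\big(\chi_0+\sum_i\chi_i|x-\gamma_i|^2\big)+\sum_i|\mu(\chi_i)-m_i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), split $\mu-\lambda=(\mu-\mu')+(\mu'-\lambda)$ and integrate along an optimal plan from $\mu'$ to $\lambda$. In (b) use $|\psi(x)-\psi(\gamma_i)|\lesssim\|\psi\|_{C^2}|x-\gamma_i|^2$. For (c) choose $\mu'=\sum_i\big(\kappa_i\chi_i\mu+(m_i-\kappa_i\mu(\chi_i))\delta_{\gamma_i}\big)$ with $\kappa_i=\min\{1,m_i/\mu(\chi_i)\}$.
\end{proof}

Now let $\rho$ have finite energy and optimal velocity $v$, and suppose that $\delta=\sup_t\|\rho_t-\rho_t^\dagger\|_{-2}$ is small. The mass, barycentre and mean velocity of $\rho_t$ near the $i$th cell are
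\[
M_i(t)=\rho_t(\chi_i),\qquad b_i(t)=\rho_t(\chi_ix)/M_i(t),\qquad w_i(t)=\rho_t(\chi_iv_t)/M_i(t).
\]
The $M_i$ vary in time because $\rho$ can carry mass from one cell to another. With $\bar m_i=\int_0^1M_i\dd t$ we define the collapsed measure and the remainder,
\[
\bar\rho_t=\sum_i\bar m_i\delta_{b_i(t)},\qquad\zeta=\rho-\bar\rho.
\]
The spread of $\rho$ and the kinetic energy of its relative motion are
\[
\sigma=\rho_t\Big(\chi_0+\sum_i\chi_i|x-b_i|^2\Big),\qquad R=\rho_t\Big(\chi_0|v|^2+\sum_i\chi_i|v-w_i|^2\Big),\qquad\Srel=\int_0^1R\dd t.
\]
The size and the speed of $\zeta$ will be measured by
\[
V_0=\sigma+\sum_i|M_i-\bar m_i|,\qquad V=V_0+\|V_0\|_2,\qquad U=\|V\|_2,\qquad W=\sqrt{VR}+Va.
\]
Note that $U\le2V(t)$ for all $t$ and that $V\le W$.

A \emph{tangent vector} is a pair $j=(\alpha,c)\in\R^K\times L^2([0,1];\R^{3K})$. We identify it with the curve of functionals
\[
j_t=\sum_i\big(\alpha_i\delta_{b_i(t)}+c_i(t)\cdot\nabla_{b_i(t)}\big)
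\]
and write $|j_t|=|\alpha|+|c(t)|$. Mass conservation is reflected in the fact that $\alpha$ does not depend on $t$.

\begin{lemma}[Collapse onto curves]\label{lem:collapse}
Let $S(\rho)\lesssim1$, and let $\delta$ be below a suitable constant. Then
\begin{enumerate}[label=(\alph*)]
\item $\bar m_i\simeq1$, $|b_i-\gamma_i|\lesssim\|\rho_t-\rho_t^\dagger\|_{-2}$, $V\lesssim\delta$ and $|\dot b_i|+W\lesssim a$;
\item $\|\zeta_t\|_{-2}\lesssim V$ and $\|\dot\zeta\|_{-3}\lesssim W$;
\item $\sum_i\bar m_i\|\dot b_i\|_2^2\le S(\rho)-\Srel+C\|W\|_2$;
\item $\|V\|_\infty+\|W\|_2\lesssim U+U^{1/4}\Srel^{3/4}$;
\item $U^2\lesssim\int_0^1\|\zeta_t-j_t\|_{-2}^2\dd t$ for every tangent vector $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Estimates at a fixed time.} Testing $\rho_t-\rho_t^\dagger$ with $\chi_i$ and $\chi_i(x-\gamma_i)$ gives $|M_i-m_i|+|b_i-\gamma_i|\lesssim\|\rho_t-\rho_t^\dagger\|_{-2}$. Thus $M_i\simeq1$ and $|b_i-\gamma_i|\le r/2$. The barycentre minimizes the second moment, so
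\[
\sigma\le(\rho_t-\rho_t^\dagger)\Big(\chi_0+\sum_i\chi_i|x-\gamma_i|^2\Big)\lesssim\delta.
\]
Hence $V\lesssim\delta$. The identity
\begin{equation}\label{eq:koenig}
\rho_t(|v|^2)=R+\sum_iM_i|w_i|^2
\end{equation}
gives $|w_i|+W\lesssim a$. Next,
\begin{equation}\label{eq:zeta}
\zeta_t(\varphi)=\rho_t(\chi_0\varphi)+\sum_i\rho_t\big(\chi_i(\varphi-\varphi(b_i))\big)+\sum_i(M_i-\bar m_i)\varphi(b_i).
\end{equation}
Since $\rho_t(\chi_i(x-b_i))=0$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
\big|\rho_t\big(\chi_i(\varphi-\varphi(b_i))\big)\big|\lesssim\sigma\|\varphi\|_{C^2},
\end{equation}
and therefore $\|\zeta_t\|_{-2}\lesssim V$. Finally,
\[
(\zeta_t-j_t)\Big(\chi_0+\sum_i\chi_i|x-b_i|^2\Big)=\sigma,\qquad(\zeta_t-j_t)(\chi_i)=M_i-\bar m_i-\alpha_i.
\]
As $\bar m_i$ is the mean of $M_i$, we have $\|M_i-\bar m_i\|_2\le\|M_i-\bar m_i-\alpha_i\|_2$. This proves (e).

\emph{Step 2: Time derivatives.} We have $\rho_t(O_t)\lesssim\sigma$ and $|v|\le\chi_0|v|+\sum_i\chi_i(|v-w_i|+|w_i|)$. By the Cauchy--Schwarz inequality,
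\[
\int_{O_t}(|v|+a)\dd\rho_t\lesssim\sqrt{\sigma R}+\sigma a\le W.
\]
The functions $(\partial_t+v\cdot\nabla)\chi_i$ vanish outside $O_t$ and are $O(|v|+a)$. Thus \eqref{eq:chain} implies, for bounded $\psi$ and $0\le i\le K$,
\begin{equation}\label{eq:local}
\ddt\rho_t(\chi_i\psi)=\rho_t\big(\chi_i(\partial_t+v\cdot\nabla)\psi\big)+O(W).
\end{equation}
For $i\ge1$ we apply this to $\psi=1$, $\psi=x-b_i$ and $\psi=|x-b_i|^2$. In the last case the main term equals $2\rho_t(\chi_i(x-b_i)\cdot(v-w_i))=O(\sqrt{\sigma R})$. Together with the case $i=0$, $\psi=1$ we obtain
\begin{equation}\label{eq:derivs}
|\dot M_i|+|\dot b_i-w_i|+|\dot\sigma|\lesssim W.
\end{equation}
This completes (a).

Now differentiate \eqref{eq:zeta} for $\|\varphi\|_{C^3}\le1$. The first term contributes $O(W)$ because $\chi_0$ vanishes outside $O_t$. The last sum contributes $O(W)$ by \eqref{eq:derivs}. For the middle sum, the main term in \eqref{eq:local} is
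\[
\rho_t\big(\chi_i(v-w_i)\cdot(\nabla\varphi-\nabla\varphi(b_i))\big)+w_i\cdot\rho_t\big(\chi_i(\nabla\varphi-\nabla\varphi(b_i))\big)+M_i(w_i-\dot b_i)\cdot\nabla\varphi(b_i).
\]
By \eqref{eq:taylor} applied to $\nabla\varphi$, this is $O(\sqrt{\sigma R}+a\sigma+W)$, which completes (b).

\emph{Step 3: Integration in time.} By \eqref{eq:derivs}, $\bar m_i|\dot b_i|^2\le M_i|w_i|^2+CaW$. So (c) follows from \eqref{eq:koenig} and $\|a\|_2\lesssim1$. Moreover $|\dot V|\lesssim W$, whence
\[
\|V\|_\infty\lesssim\|V\|_1+\|W\|_1\lesssim U+\sqrt{U\Srel},\qquad\|W\|_2\lesssim\sqrt{\|V\|_\infty\Srel}+\|V\|_\infty.
\]
Since $\sqrt{U\Srel}\le U+U^{1/4}\Srel^{3/4}$, this proves (d).
\end{proof}

A small tangent vector $j=(\alpha,c)$ with $c\in H^1$ defines the sparse measure
\[
\rho_t^j=\sum_i(\bar m_i+\alpha_i)\,\delta_{b_i(t)+c_i(t)/(\bar m_i+\alpha_i)}.
\]
It is supported in $D$, it satisfies $\rho^0=\bar\rho$, and
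\[
S(\rho^j)\le\mathcal E(j):=\sum_i\int_0^1\left((\bar m_i+\alpha_i)|\dot b_i|^2+2\dot b_i\cdot\dot c_i+\frac{|\dot c_i|^2}{\bar m_i+\alpha_i}\right)\dd t.
\]

\begin{lemma}[Sparse perturbations]\label{lem:perturb}
In the setting of Lemma~\ref{lem:collapse}, let $j=(\alpha,c)$ and $j'=(\alpha',c')$ satisfy $|\dot c|+|\dot c'|\lesssim a$, and let $\sup_t(|j_t|+|j'_t|)$ be below a suitable constant. Then $\theta=\rho^{j+j'}-\rho^j$ satisfies
\[
\|\theta_t-j'_t\|_{-2}\lesssim|j'_t|(|j_t|+|j'_t|),\qquad\|\dot\theta\|_{-2}\lesssim|\dot c'|+|j'_t|a,
\]
and $|\mathcal E(j+j')-\mathcal E(j)|\lesssim|\alpha'|+\|\dot c'\|_2$.
\end{lemma}
\begin{proof}
For $\|\varphi\|_{C^2}\le1$, the number $\rho_t^j(\varphi)$ is a function of $(b(t),\alpha,c(t))$ with bounded derivatives up to order two. Its derivative at $(\alpha,c)=0$ in direction $j'$ is $j'_t(\varphi)$. Taylor's formula gives the first estimate, and the chain rule gives the second. The third follows from the formula for $\mathcal E$ and $\|a\|_2\lesssim1$.
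\end{proof}

\section{PET forward operator}\label{sec:forward}
Because $G$ is smooth, inverting $A$ is severely ill-posed. Nevertheless, moments can be recovered stably, and for nonnegative measures near a sparse one this suffices. Let $A_0$ be the operator with kernel $k_0$.

\begin{lemma}[Recovery of moments]\label{lem:moments}
For every polynomial $p$ there is a bounded function $w_p$ on $Y$ with $\int k_0(x,y)w_p(y)\dd\nu(y)=p(x)$ for all $x\in D$.
\end{lemma}
\begin{proof}
Let $s(y)$ be the point closest to the origin on the line through $y$, and let $\pi_\vartheta$ be the orthogonal projection onto $\vartheta^\perp$. For a polynomial $p$,
\[
Tp(x):=\int k_0(x,y)p(s(y))\dd\nu(y)=\pd\,\E\,p\big(\pi_\vartheta(x+X)\big)+\ps\int p\circ s\dd\nu.
\]
Thus $T$ maps polynomials to polynomials, does not raise the degree, and fixes the constants. Identify homogeneous polynomials of degree $m\ge1$ with symmetric tensors. On the leading part, $T$ acts as $\pd\,\E\,\pi_\vartheta^{\otimes m}$, a multiple of an average of orthogonal projections. A polynomial in the kernel of this map is annihilated by almost every one of the projections. It therefore vanishes on almost every plane through the origin and is zero. Hence $T$ is bijective on the polynomials of degree at most $m$, and we take $w_p=(T^{-1}p)\circ s$.
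\end{proof}

The next proof combines the nonnegative polynomial certificate of \cite{dCG} with Kergin interpolation \cite{Kergin}. Related comparisons of moments appear in \cite{WY,ZV}.

\begin{lemma}[Stability at sparse measures]\label{lem:stable}
There is $d_K>0$, depending only on $K,D,\mathcal D,G,\ps$, such that the following holds for detectors of diameter at most $d_K$. Let
\[
\theta=\lambda+\sum_{i=1}^K(\alpha_i\delta_{b_i}+c_i\cdot\nabla_{b_i})
\]
with a measure $\lambda\ge0$ on $D$ and arbitrary $b_i\in D$, $\alpha_i\in\R$, $c_i\in\R^3$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|\theta\|_{-2K}\simeq\|A\theta\|_{L^2(\nu)}$.
\item If $|b_i-b_l|\ge r$ for $i\ne l$, then also $\|\theta\|_{-2}\simeq\|A\theta\|_{L^2(\nu)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bounds on $A\theta$ follow from \eqref{eq:kernel}. Set $p_0(x)=\prod_i|x-b_i|^2$. If $\psi\in C^1(D)$ and $|\psi|\le Cp_0$, then $\psi$ and $\nabla\psi$ vanish at all $b_i$. Since $\lambda\ge0$,
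\begin{equation}\label{eq:positivity}
|\theta(\psi)|=|\lambda(\psi)|\le C\lambda(p_0)=C\theta(p_0).
\end{equation}

(a) Let $\|\varphi\|_{C^{2K}}\le1$. For $b\in D$ we can write
\[
\varphi(x)=\varphi(b)+\sum_{l=1}^3(x-b)_l\,\varphi_l(x),\qquad\varphi_l(x)=\int_0^1\partial_l\varphi(b+s(x-b))\dd s,
\]
which costs one derivative. We apply this recursively with the nodes $b_1,b_1,\dots,b_K,b_K$. The result is a polynomial $p$ of degree less than $2K$, with bounded coefficients, such that $|\varphi-p|\lesssim p_0$. By \eqref{eq:positivity},
\[
\|\theta\|_{-2K}\lesssim\max\{|\theta(p)|\mid p\text{ a monomial of degree at most }2K\}.
\]
Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ that averages over detector pairs, so that $A=\Pi A_0$. For each of these monomials, Lemma~\ref{lem:moments} gives
\[
|\theta(p)|=\left|\int w_p\,A_0\theta\dd\nu\right|\le\|w_p\|_{L^2(\nu)}\|A\theta\|_{L^2(\nu)}+C\|w_p-\Pi w_p\|_{L^2(\nu)}\|\theta\|_{-2K}.
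\]
Continuous functions are dense in $L^2(\nu)$, so $\|w_p-\Pi w_p\|_{L^2(\nu)}$ tends to zero with the maximal detector diameter. For small $d_K$ the last term can be absorbed.

(b) Let $\|\varphi\|_{C^2}\le1$. Multiply the first order Taylor polynomial of $\varphi$ at $b_i$ by a smooth cutoff that is one near $b_i$ and supported in $B_{r/2}(b_i)$, and sum over $i$. The resulting function $\tilde\varphi$ is bounded in $C^{2K}$ and satisfies $|\varphi-\tilde\varphi|\lesssim\min_i|x-b_i|^2\lesssim p_0$. By \eqref{eq:positivity}, $|\theta(\varphi)|\lesssim\|\theta\|_{-2K}$, and (a) applies.
\end{proof}

\section{Convergence rates}\label{sec:rates}
\begin{assumption}[Resolution and weight]\label{ass}
The detectors have diameter at most $d_K$, the weight satisfies $q^{-2}\le\beta\le1$, and the time bins satisfy $\tau\le\sqrt\beta$.
\end{assumption}

Let $\omega=\hat\rho-\rho^\dagger$ and $\Omega_1=\{(4L)^{-1}\le\|E_q\|/q\le2L\}$. The fourth central moment of the Poisson distribution gives $\Prob(\Omega_1^c)\lesssim q^{-2}$, hence
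\begin{equation}\label{eq:bad}
\E\big[(1+\|E_q\|/q)^2\,1_{\Omega_1^c}\big]\lesssim q^{-1}.
\end{equation}
We write $\iint$ for integration with respect to $\mathrm dt\dd\nu$. On $\Omega_1$ we have $\hat\rho\ne0$, and we define
\[
\Lambda(\theta)=\iint A\theta-\frac1q\int\frac{B\theta}{B\hat\rho}\dd E_q,\qquad[\theta,\theta']=\iint\frac{A\theta\,A\theta'}{A\hat\rho}.
\]
Since $B\theta/B\hat\rho$ is constant on each time bin,
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\iint\frac{B\theta\,(B\omega-e)}{B\hat\rho}-\xi\left(\frac{B\theta}{B\hat\rho}\right).
\end{equation}

\begin{lemma}[Optimality conditions and binning error]\label{lem:opt}
We always have
\begin{equation}\label{eq:mass}
\|\hat\rho\|+\beta S(\hat\rho)=\|E_q\|/q.
\end{equation}
On $\Omega_1$ we have $\|\hat\rho\|\simeq1$ and
\begin{equation}\label{eq:opt}
\Lambda(\rho)+\beta S(\rho)\ge0=\Lambda(\hat\rho)+\beta S(\hat\rho)\qquad\text{whenever }S(\rho)<\infty.
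\end{equation}
Moreover, on $\Omega_1$ every curve with $\|\theta_t\|_{-3}\le V'$ and $\|\dot\theta\|_{-3}\le W'$ satisfies
\begin{equation}\label{eq:binning}
\left|\iint\frac{B\theta\,B\omega}{B\hat\rho}-[\theta,\omega]\right|\lesssim\tau^2\big(\|W'\|_2\|a\|_2+\|V'\|_\infty\|a\|_2^2\big).
\end{equation}
\end{lemma}
\begin{proof}
If $E_q=0$, then $\hat\rho=0$. Otherwise, differentiating $J(s\hat\rho)$ at $s=1$ gives \eqref{eq:mass}, which is the equality in \eqref{eq:opt}. The inequality follows from $J(\hat\rho+s\rho)\ge J(\hat\rho)$ and $S(\hat\rho+s\rho)\le S(\hat\rho)+sS(\rho)$ as $s\downarrow0$. Applied to a unit mass at rest, it yields $1\gtrsim\|E_q\|/(q\|\hat\rho\|)$ by \eqref{eq:kernel}. Hence $\|\hat\rho\|\simeq1$ on $\Omega_1$.

For \eqref{eq:binning} fix $y$ and a bin. We expand $F(u)=u_1u_2/u_3$, where $u=(A\theta_t,A\omega_t,A\hat\rho_t)(y)$, around the bin average $\bar u$. The linear term integrates to zero. With $d=u-\bar u$, the remainder is at most
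\[
C|d_1|(|d_2|+|d_3|)+C\|V'\|_\infty(|d_2|+|d_3|)^2,
\]
since $F$ is linear in $u_1$, $|u_2|\lesssim1$ and $u_3\simeq1$. We have $|\dot u_1|\lesssim W'$, and $|\dot u_2|+|\dot u_3|\lesssim a$ by \eqref{eq:chain}. Poincar\'e's inequality on each bin concludes the proof.
\end{proof}

We begin with the estimate obtained by comparison with the ground truth. It allows the cells to cross, merge and split.

\begin{theorem}[Rate without separation]\label{thm:coarse}
Let Assumption~\ref{ass} hold, and let every $\rho_t^\dagger$ be supported on at most $K$ points. Then
\[
\E\left[\int_0^1\|\hat\rho_t-\rho_t^\dagger\|_{-2K}^2\dd t+\beta S(\hat\rho)\right]\lesssim\beta\big(1+S(\rho^\dagger)\big)+\frac1{q\sqrt\beta}+\Delta^2.
\]
For bounded energy, $e=0$ and $\beta\simeq q^{-2/3}$, the right-hand side is of order $q^{-2/3}$.
\end{theorem}
\begin{proof}
Let $Q^2=\int_0^1\|\omega_t\|_{-2K}^2\dd t+\beta\|a\|_2^2$, and work on $\Omega_1$. By Lemma~\ref{lem:stable}(a) and Poincar\'e's inequality on the bins,
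\[
Q^2\lesssim\iint(B\omega)^2+\beta S(\hat\rho)+\beta\big(1+S(\rho^\dagger)\big).
\]
By \eqref{eq:opt} we have $\Lambda(\omega)+\beta S(\hat\rho)\le\beta S(\rho^\dagger)$. We insert \eqref{eq:Lambda} and use Lemma~\ref{lem:noise}(b) with $h=\sqrt\beta$ and $W=W'=a$. This gives
\[
c_0\iint(B\omega)^2+\beta S(\hat\rho)\le\beta S(\rho^\dagger)+C\big(\Delta+\|z_{\sqrt\beta}\|_2\big)Q.
\]
Combining both inequalities,
\begin{equation}\label{eq:coarse}
Q^2\lesssim\beta\big(1+S(\rho^\dagger)\big)+\|z_{\sqrt\beta}\|_2^2+\Delta^2\qquad\text{on }\Omega_1.
\end{equation}
Now take expectations using Lemma~\ref{lem:level}. By \eqref{eq:mass} and \eqref{eq:bad}, the event $\Omega_1^c$ contributes $O(q^{-1})$.
\end{proof}

\begin{remark}[Trajectories of infinite energy]
Suppose that $K$ cells follow $s$-H\"older paths with $s<1$. Apply the theorem to their piecewise linear interpolants on a grid of width about $\sqrt\beta$, and treat the difference as model error. Then $\Delta^2+\beta S(\rho^\dagger)\lesssim\beta^s$, so the weight $\beta\simeq q^{-2/(2s+1)}$ gives the rate $q^{-2s/(2s+1)}$ in the same squared norm.
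\end{remark}

For separated cells, Lemmas~\ref{lem:T}(c) and \ref{lem:stable} turn Theorem~\ref{thm:coarse} into the bound $\E\,\err(\hat\rho)\lesssim q^{-1/3}$. The main result improves this to the parametric rate.

\begin{theorem}[Parametric rate for separated cells]\label{thm:main}
There is a constant $\beta_0>0$ with the following property. Let Assumption~\ref{ass} hold, let $\rho^\dagger\in\Cl$, and let $\max\{q^{-2/3},\Delta^2\}\le\beta\le\beta_0$. Then
\[
\E\left[\err(\hat\rho)+\|\hat\rho-\rho^\dagger\|_{(C^2)^*}\right]\lesssim\beta+(\beta q^2)^{-1/3}+\Delta.
\]
In particular, for $e=0$ and $\beta\simeq q^{-1/2}$ both errors are $O(q^{-1/2})$ in expectation, uniformly over $\Cl$.
\end{theorem}
\begin{proof}
\emph{Step 1: A priori bounds.} Let
\[
\Omega_2=\Omega_1\cap\big\{\|z_{\sqrt\beta}\|_2^2\le C_0/(q\sqrt\beta)\big\}.
\]
Both errors are $O(1+\|E_q\|/q)$. By Lemma~\ref{lem:level} and \eqref{eq:bad}, the event $\Omega_2^c$ contributes $O(\beta)$ to their expectation. From now on we fix a realization in $\Omega_2$. Since $1/(q\sqrt\beta)\le\beta$, estimate \eqref{eq:coarse} and Lemma~\ref{lem:stable} give
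\begin{equation}\label{eq:apriori}
\int_0^1\|\omega_t\|_{-2}^2\dd t\lesssim\beta,\qquad\|a\|_2\lesssim1,\qquad\sup_t\|\omega_t\|_{-2}\lesssim\beta^{1/4}.
\end{equation}
The last bound follows from the first two, because $|\ddt\|\omega_t\|_{-2}^2|\lesssim a\|\omega_t\|_{-2}$. For small $\beta_0$, Lemma~\ref{lem:collapse} thus applies to $\rho=\hat\rho$, and we use its notation.

Let $j^\dagger$ be the tangent vector with $\alpha_i^\dagger=m_i-\bar m_i$ and $c_i^\dagger=m_i(\gamma_i-b_i)$. Expanding $\delta_{\gamma_i}$ around $b_i$, we obtain
\begin{equation}\label{eq:decomp}
\omega=\zeta-j^\dagger-o,\qquad\int_0^1\|o_t\|_{-2}\dd t\lesssim\sum_i\|b_i-\gamma_i\|_2^2\lesssim\beta.
\end{equation}

We now introduce a second time scale and a random number,
\[
h=\min\{1,(\beta^2q)^{1/3}\}\ge\sqrt\beta,\qquad\varepsilon=\beta+\Delta+\|z_h\|_4+\frac{h^2}\beta\|z_h\|_4^2.
\]
Lemma~\ref{lem:level} gives $\E\varepsilon\lesssim\beta+\Delta+(qh)^{-1/2}+h/(q\beta)$. The last two terms both equal $(\beta q^2)^{-1/3}$ if $h<1$, and both are at most $\beta$ if $h=1$. It therefore suffices to bound the two errors by $C\varepsilon$. As they are $O(1)$, we may assume that $\varepsilon$ is small.

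If $\|\theta_t\|_{-3}\lesssim V'$ and $\|\dot\theta\|_{-3}\lesssim W'$, then \eqref{eq:Lambda}, \eqref{eq:binning} and Lemma~\ref{lem:noise}(a) yield
\begin{equation}\label{eq:linear}
|\Lambda(\theta)-[\theta,\omega]|\lesssim\beta\big(\|V'\|_\infty+\|W'\|_2\big)+\Delta\|V'\|_2+\int_0^1z_h(V'+hW')\dd t.
\end{equation}

\emph{Step 2: Projection onto the tangent vectors.} By Lemma~\ref{lem:stable}(b) we have $\|Aj_t\|_{L^2(\nu)}\simeq|j_t|$. Hence $[j,j]\simeq|\alpha|^2+\|c\|_2^2$, and $[\cdot,\cdot]$ makes the tangent vectors a Hilbert space. Consider a linear functional
\[
\ell(\alpha,c)=g_0\cdot\alpha+\int_0^1g\cdot c\dd t,\qquad g\in H^1.
\]
Its Riesz representative $(\alpha,c)$ satisfies $|\alpha|\lesssim|g_0|+\|g\|_2$ and $\mathsf M(t)c(t)=g(t)-\mathsf N(t)\alpha$, where
\[
\mathsf M_{il}=\int\frac{\nabla_xk(b_i,\cdot)\otimes\nabla_xk(b_l,\cdot)}{A\hat\rho_t}\dd\nu,\qquad
\mathsf N_{il}=\int\frac{\nabla_xk(b_i,\cdot)\,k(b_l,\cdot)}{A\hat\rho_t}\dd\nu.
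\]
The matrices $\mathsf M$, $\mathsf M^{-1}$ and $\mathsf N$ are bounded, and their time derivatives are $O(a)$. Therefore
\begin{equation}\label{eq:riesz}
|c|\lesssim|g|+|\alpha|,\qquad|\dot c|\lesssim|\dot g|+(|g|+|\alpha|)a.
\end{equation}

From now on let $j=(\alpha,c)$ be the representative of $\ell=[\zeta,\cdot\,]$. Here $g_i=\int A\zeta_t\,\nabla_xk(b_i,\cdot)/A\hat\rho_t\dd\nu$, and Lemma~\ref{lem:collapse} gives $|g_0|\lesssim U$, $|g|\lesssim V$ and $|\dot g|\lesssim W$. Recalling $U\le2V$, we conclude that
\begin{equation}\label{eq:j}
|\alpha|\lesssim U,\qquad|j_t|\lesssim V\lesssim\beta^{1/4},\qquad|\dot c|\lesssim W.
\end{equation}
By construction $\zeta-j$ is orthogonal to all tangent vectors, in particular to the unknown $j^\dagger$. Lemmas~\ref{lem:stable}(b) and \ref{lem:collapse}(e) therefore give
\begin{equation}\label{eq:coercive}
[\zeta-j,\zeta-j^\dagger]=[\zeta-j,\zeta-j]\gtrsim\int_0^1\|\zeta_t-j_t\|_{-2}^2\dd t\gtrsim U^2.
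\end{equation}

\emph{Step 3: Comparison with $\rho^j$.} Let $\theta=\hat\rho-\rho^j=\zeta-(\rho^j-\rho^0)$. By \eqref{eq:j} and Lemmas~\ref{lem:collapse} and \ref{lem:perturb},
\begin{gather*}
\|\theta_t\|_{-2}\lesssim V,\qquad\|\dot\theta\|_{-3}\lesssim W,\qquad\|\theta_t-(\zeta_t-j_t)\|_{-2}\lesssim V^2,\\
\mathcal E(j)\le S(\hat\rho)-\Srel+C\|W\|_2.
\end{gather*}
Set $\Phi(j)=\Lambda(\rho^j)+\beta\mathcal E(j)$. The optimality conditions \eqref{eq:opt} give
\begin{equation}\label{eq:Phi}
0\le\Phi(j)=-\Lambda(\theta)+\beta\big(\mathcal E(j)-S(\hat\rho)\big)\le-\Lambda(\theta)-\beta\Srel+C\beta\|W\|_2.
\end{equation}
We estimate $\Lambda(\theta)$ by \eqref{eq:linear}. By \eqref{eq:apriori}, \eqref{eq:decomp} and \eqref{eq:coercive},
\[
[\theta,\omega]\ge[\zeta-j,\zeta-j^\dagger]-C\beta\|V\|_\infty-C\beta^{1/4}U^2\ge c_0U^2-C\beta\|V\|_\infty
\]
if $\beta_0$ is small. H\"older's inequality and $\|z_h\|_\infty\le h^{-1/4}\|z_h\|_4$ give
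\begin{align*}
\int_0^1z_h(V+hW)\dd t&\le\|z_h\|_2U+h\|z_h\|_4\sqrt{U\Srel}+h\|z_h\|_\infty U\|a\|_2\\
&\lesssim\|z_h\|_4\big(U+h\sqrt{U\Srel}\big).
\end{align*}
Inserting these bounds into \eqref{eq:Phi} and using Lemma~\ref{lem:collapse}(d), we arrive at
\[
\Phi(j)+c_0U^2+\beta\Srel\le C\Big((\beta+\Delta+\|z_h\|_4)U+\beta U^{1/4}\Srel^{3/4}+h\|z_h\|_4\sqrt{U\Srel}\Big).
\]
By Young's inequality the right-hand side is at most $\frac12\beta\Srel+C\varepsilon U$. Consequently
\begin{equation}\label{eq:U}
U\lesssim\varepsilon,\qquad\Phi(j)\lesssim\varepsilon^2.
\end{equation}

\emph{Step 4: The tangential error.} Let $j'=(\alpha',c')$ satisfy $|j'_t|\lesssim1$ and $|\dot c'|\lesssim a$, and set $\theta^\pm=\rho^{j\pm\varepsilon j'}-\rho^j$. By Lemma~\ref{lem:perturb},
\[
\|\theta_t^\pm\|_{-2}\lesssim\varepsilon,\qquad\|\dot\theta^\pm\|_{-2}\lesssim\varepsilon a,\qquad\|\theta_t^\pm\mp\varepsilon j'_t\|_{-2}\lesssim\varepsilon(V+\varepsilon),
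\]
and $\mathcal E$ changes by $O(\varepsilon)$. Hence \eqref{eq:opt}, \eqref{eq:linear} and \eqref{eq:U} imply
\[
0\le\Phi(j\pm\varepsilon j')\le\Phi(j)+\Lambda(\theta^\pm)+C\beta\varepsilon\le\pm\varepsilon[j',\omega]+C\varepsilon^2.
\]
So $|[j',\omega]|\lesssim\varepsilon$. By \eqref{eq:decomp} and $U\lesssim\varepsilon$, also $|[j',j^\dagger]|\lesssim\varepsilon$. In view of \eqref{eq:riesz}, we may take for $j'$ the representative of any functional $\ell$ with $|g_0|+|g|\lesssim1$ and $|\dot g|\lesssim a$. For all such functionals,
\begin{equation}\label{eq:tangential}
|\ell(j^\dagger)|\lesssim\varepsilon.
\end{equation}

\emph{Step 5: Conclusion.} Let $\varphi$ lie in the unit ball of $C^2([0,1]\times D)$. Integrating a tangent vector against $\varphi$ is a functional of the above type, with $g_i(t)=\nabla\varphi(t,b_i(t))$. By \eqref{eq:decomp}, \eqref{eq:U} and \eqref{eq:tangential},
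\[
\|\omega\|_{(C^2)^*}\lesssim U+\varepsilon+\beta\lesssim\varepsilon.
\]
The functional $\ell(\alpha,c)=\alpha_i$ is also admissible, so $|m_i-\bar m_i|\lesssim\varepsilon$. Finally, Lemma~\ref{lem:T}(c) gives
\[
\T(\hat\rho_t,\rho_t^\dagger)\le\sigma+\sum_i\big(M_i|b_i-\gamma_i|^2+|M_i-\bar m_i|+|\bar m_i-m_i|\big).
\]
Integration in time yields $\err(\hat\rho)\lesssim U+\beta+\varepsilon\lesssim\varepsilon$.
\end{proof}

\begin{remark}[Resolution and model errors]
The rate $q^{-1/2}$ requires only a fixed number of detectors and about $q^{1/4}$ time bins. It persists under model errors with $\Delta\lesssim q^{-1/2}$. Examples are an additional diffuse tracer of mass $O(q^{-1/2})$, and cells of radius $O(q^{-1/4})$ with barycentres $\gamma_i$.
\end{remark}

Although the regularization vanishes in the limit, the energy $S(\hat\rho)$ stays bounded in expectation in this range of $\beta$. This gives access to the momentum, which the $\Gamma$-limit with $\beta\to0$ in \cite[Sec.\,5]{MW} does not control.

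\begin{corollary}[Convergence of the momentum]\label{cor:momentum}
In the setting of Theorem~\ref{thm:main} let $e=0$ and $\beta\simeq q^{-1/2}$. The momenta $\hat\eta=v\hat\rho$ and $\eta^\dagger=v^\dagger\rho^\dagger$ satisfy
\[
\E\sup_\varphi\int\varphi\cdot\mathrm d(\hat\eta-\eta^\dagger)\lesssim q^{-1/4},
\]
where $\varphi$ ranges over the vector fields in the unit ball of $C^1([0,1]\times D)^3$ that vanish at $t=0$ and $t=1$.
\end{corollary}
\begin{proof}
On $\Omega_1$ let $d(t)=\T(\hat\rho_t,\rho_t^\dagger)^{1/2}\lesssim1$. By Lemma~\ref{lem:T}(b), the quantities $\hat\rho_t(O_t)$, $\hat\rho_t(\chi_i|x-\gamma_i|^2)$ and $|\hat\rho_t(\chi_i)-m_i|$ are $O(d^2)$. Thus $n_i=\hat\rho_t(\chi_i(x-\gamma_i))$ is $O(d)$, and \eqref{eq:chain} gives $\dot n_i=\hat\rho_t(\chi_iv)-m_i\dot\gamma_i+O(ad)$. It follows that
\[
\hat\rho_t(\varphi\cdot v)=\sum_i\varphi(t,\gamma_i)\cdot(m_i\dot\gamma_i+\dot n_i)+O(ad).
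\]
Integrating by parts in time, we bound the supremum by $C\|a\|_2\,\err(\hat\rho)^{1/2}$. On $\Omega_1^c$ we use $\|\hat\eta\|^2\le\|\hat\rho\|S(\hat\rho)$ and \eqref{eq:bad}. Since $\E S(\hat\rho)\lesssim1$ by Theorem~\ref{thm:coarse}, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Throughout this section $e=0$. We first show that both terms in \eqref{eq:main} are present. The term $\beta$ is the mass lost according to \eqref{eq:mass}. The other term comes from spurious mass that follows the noise. By changing position on a time scale $h$, a unit of mass gains about $(qh)^{-1/2}$ in the data term and pays about $\beta/h^2$. The largest net gain is of order $(\beta q^2)^{-1/3}$.

\begin{theorem}[Sharp dependence on the weight]\label{thm:sharp}
Let Assumption~\ref{ass} hold, and let $\rho^\dagger\in\Cl$ be nonconstant in time. There are $c_1,C_1,\beta_1>0$, which may depend on $\rho^\dagger$, such that
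\[
\E\,\err(\hat\rho)\ge c_1\big(\beta+(\beta q^2)^{-1/3}\big)\qquad\text{for }C_1q^{-2}\le\beta\le\beta_1.
\]
Within this range, the rate $q^{-1/2}$ is therefore attained if and only if $\beta\simeq q^{-1/2}$.
\end{theorem}
\begin{proof}
Set $\lambda=(\beta q^2)^{-1/3}\le C_1^{-1/3}$ and $h=\kappa(\beta^2q)^{1/3}$, with a constant $\kappa\ge1$ to be fixed in Step 4. Then
\begin{equation}\label{eq:scales}
\beta/h^2=\kappa^{-2}\lambda,\qquad(qh)^{-1/2}=\kappa^{-1/2}\lambda,\qquad1/(q\sqrt\beta)=\lambda^{3/2}.
\end{equation}

\emph{Step 1: The case $h>1$.} Here $\lambda\le\kappa^2\beta$. Moreover $\beta\ge q^{-2/3}$ if $\beta_1\le\kappa^{-6}$. So \eqref{eq:apriori} holds on $\Omega_2$, and $\Prob(\Omega_2)\ge1/2$ for small $\beta_1$. Choose $s,t$ with $\rho_s^\dagger\ne\rho_t^\dagger$. On $\Omega_2$,
\[
S(\hat\rho)^{1/2}\gtrsim\|\hat\rho_t-\hat\rho_s\|_{-2}\ge\|\rho_t^\dagger-\rho_s^\dagger\|_{-2}-C\beta^{1/4},
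\]
which is bounded away from zero for small $\beta_1$. By Lemma~\ref{lem:T}(a) and \eqref{eq:mass},
\[
\E\,\err(\hat\rho)\ge\|\rho^\dagger\|-\E\|\hat\rho\|=\beta\,\E S(\hat\rho),
\]
and the claim follows.

In the remaining steps $h\le1$. Then $\beta\le\lambda$, and it suffices to bound the error from below by a multiple of $\lambda$. The implicit constants below do not depend on $\kappa$.

\emph{Step 2: A family of spurious paths.} For $I\in\mathcal I_h$ let $\phi_I$ be the tent function of height one supported on $\bar I$. For $\iota\in\{0,1\}^{\mathcal I_h}$ set
\[
x^\iota(t)=\gamma_1(t)+r\sum_I\iota_I\phi_I(t)\,(1,0,0),\qquad\theta_t^\iota=\delta_{x^\iota(t)}+\sum_ic_i^\iota(t)\cdot\nabla_{\gamma_i(t)}.
\]
We choose $c^\iota(t)$ so that the function
\[
\psi_t^\iota(x)=\int k(x,y)\frac{A\theta_t^\iota(y)}{A\rho_t^\dagger(y)}\dd\nu(y)
\]
has zero gradient at every $\gamma_i(t)$. This is a linear system whose Gram matrix is uniformly positive definite by Lemma~\ref{lem:stable}(b). Hence
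\[
|c^\iota|\lesssim1,\qquad|\dot x^\iota|+|\dot c^\iota|\lesssim h^{-1}+\sum_i|\dot\gamma_i|\lesssim\tilde a:=h^{-1}+a.
\]
The function $f^\iota=B\theta^\iota/B\rho^\dagger$ is bounded and deterministic. On the window $I$ it depends only on $\iota_I$.

\emph{Step 3: Optimality bounds the gain of every path.} Work on $\Omega_1$ and set
\[
Q^2=\int_0^1\|\omega_t\|_{-2}^2\dd t+\beta\|\tilde a\|_2^2+\|z_{\sqrt\beta}\|_2^2.
\]
By Theorem~\ref{thm:coarse}, Lemmas~\ref{lem:level} and \ref{lem:stable}, and \eqref{eq:scales}, we have $\E Q^2\lesssim\kappa^{-2}\lambda+\lambda^{3/2}$.

Let $X_t=\sum_i\chi_ic_i^\iota/m_i$. For small $s>0$, the measures $(\mathrm{id}+sX_t)_\#\hat\rho_t+s\delta_{x^\iota(t)}$ are supported in $D$. By \eqref{eq:chain}, their energy is at most
\[
\int\big|v+s(\partial_t+v\cdot\nabla)X\big|^2\dd\hat\rho+s\|\dot x^\iota\|_2^2\le S(\hat\rho)+Cs\|\tilde a\|_2^2.
\]
Their derivative with respect to $s$ at zero is $\hat\theta_t(\varphi)=\varphi(x^\iota(t))+\hat\rho_t(X_t\cdot\nabla\varphi)$. Minimality of $\hat\rho$ thus gives $\Lambda(\hat\theta)\ge-CQ^2$.

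We have $(\hat\theta_t-\theta_t^\iota)(\varphi)=\omega_t(X_t\cdot\nabla\varphi)$, so $\|\hat\theta_t-\theta_t^\iota\|_{-3}\lesssim\|\omega_t\|_{-2}$. Both curves have speed $O(\tilde a)$ in $\|\cdot\|_{-3}$. By \eqref{eq:binning} and Lemma~\ref{lem:T}(b),
\[
\iint\frac{B\hat\theta\,B\omega}{B\hat\rho}=[\hat\theta,\omega]+O(Q^2)=\int_0^1\omega_t(\psi_t^\iota)\dd t+O(Q^2)\le C\big(\err(\hat\rho)+Q^2\big).
\]
Furthermore,
\[
\frac{B\hat\theta}{B\hat\rho}-f^\iota=\frac{B(\hat\theta-\theta^\iota)}{B\hat\rho}-\frac{B\omega}{B\hat\rho}\,\frac{B\theta^\iota}{B\rho^\dagger}.
\]
By Lemma~\ref{lem:noise}(b), with time scale $\sqrt\beta$ and $W=W'=\tilde a$, the $\xi$-integral of the right-hand side is $O(Q^2)$. Inserting both estimates into \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:gain}
\max_\iota\xi(f^\iota)\le C\big(\err(\hat\rho)+Q^2\big)\qquad\text{on }\Omega_1.
\end{equation}

\emph{Step 4: The gain of the best path.} Denote the two constant choices of $\iota$ by $0$ and $1$, and let $N_I=\xi(1_I(f^1-f^0))$. The maximum in \eqref{eq:gain} can be taken window by window. Since $\xi$ is centred, its expectation is $\frac12\sum_I\E|N_I|$.

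Testing $\theta_t^1-\theta_t^0$ with $\chi_1|x-\gamma_1|^2$ gives $r^2\phi_I(t)^2$ for $t\in I$. By Lemma~\ref{lem:stable}(b) and Poincar\'e's inequality on the bins,
\[
\int_I\int\big(B(\theta^1-\theta^0)\big)^2\dd\nu\dd t\ge c_0h-C\beta/h\ge(c_0-C\lambda)h\gtrsim h
\]
for large $C_1$. The cumulant formula for Poisson integrals then gives $\E N_I^2\simeq h/q$ and $\E N_I^4\lesssim(h/q)^2+h/q^3\lesssim(h/q)^2$. By H\"older's inequality, $\E|N_I|\gtrsim\sqrt{h/q}$. There are at least $1/(3h)$ windows, so
\[
\E\max_\iota\xi(f^\iota)\gtrsim(qh)^{-1/2}.
\]
By \eqref{eq:bad}, the event $\Omega_1^c$ contributes $O(q^{-1})=O(\lambda^{3/2})$ to this expectation. Now \eqref{eq:gain} and \eqref{eq:scales} yield
\[
\E\,\err(\hat\rho)\ge\big(c_0\kappa^{-1/2}-C\kappa^{-2}-C\lambda^{1/2}\big)\lambda.
\]
We choose first $\kappa$ and then $C_1$ large.
\end{proof}

It remains to compare $\hat\rho$ with other methods. We call an estimator $\tilde\rho$ \emph{framewise} with frame length $h\in(0,1]$ if, for every $t$, the nonnegative measure $\tilde\rho_t$ is a function of the accumulated counts $E_q(I_t\times\cdot)$, where $I_t\subset[0,1]$ is a deterministic interval of length $h$. This includes disjoint frames and sliding windows. The static reconstruction used in each frame is arbitrary and may exploit sparsity and the value of $K$.

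\begin{theorem}[Minimax and framewise lower bounds]\label{thm:minimax}
Suppose that $\Cl$ contains a configuration $\sum_im_i\delta_{x_i}$ at rest that stays in $\Cl$ under small changes of the $m_i$ and $x_i$. For any detectors, and with constants that may depend on this configuration, the following holds.
\begin{enumerate}[label=(\alph*)]
\item Every estimator satisfies $\sup\E\,\err(\tilde\rho)\gtrsim q^{-1/2}$ and $\sup\E\|\tilde\rho-\rho^\dagger\|_{(C^2)^*}\gtrsim q^{-1/2}$, where the suprema run over the $\rho^\dagger\in\Cl$ that are at rest.
\item Every framewise estimator, with any frame length, satisfies $\sup_{\rho^\dagger\in\Cl}\E\,\err(\tilde\rho)\gtrsim q^{-2/5}$.
\item Every estimator satisfies $\sup_{\rho^\dagger\in\Cl}\E\int_0^1\|\tilde\rho_t-\rho_t^\dagger\|_{-2K}^2\dd t\gtrsim q^{-2/3}$.
\end{enumerate}
For $K\ge2$ these bounds remain true if the total mass is known.
\end{theorem}
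\begin{proof}
The Kullback--Leibler divergence between Poisson point processes with intensities $qf$ and $qf'$ is at most $q\iint(f-f')^2/f'$. We use the two-point method and Assouad's lemma \cite[Ch.\,2]{Tsy}. Let $\kappa>0$ be a small constant.

(a) Replace $m_1$ by $m_1\pm\delta$ and, if $K\ge2$, replace $m_2$ by $m_2\mp\delta$. For $\delta=\kappa q^{-1/2}$ the divergence between the two hypotheses is bounded. Under one of them, $\E|\int_0^1(\tilde\rho_t-\rho_t^\dagger)(\chi_1)\dd t|\gtrsim\delta$. The function $\chi_1$ is smooth and independent of time, which gives the second bound. Lemma~\ref{lem:T}(b) gives the first.

(b) For the counts in one frame, the same hypotheses have divergence $O(qh\delta^2)$. We apply the two-point bound at each time, summed over both hypotheses, and integrate. This gives the lower bound $c_0\min\{1,(qh)^{-1/2}\}$.

Next keep the masses, and let the first cell follow one of the paths
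\[
\gamma_1^\pm(t)=x_1\pm\kappa h\big(\cos(2\pi t/h),\sin(2\pi t/h),0\big).
\]
Both ground truths $\rho^\pm$ lie in $\Cl$. Their integrals over any time interval of length $h$ coincide, so $\tilde\rho_t$ has the same law under both. Since $\|\rho_t^+-\rho_t^-\|_{-1}\gtrsim h$, Lemma~\ref{lem:T}(a) gives $\T(\tilde\rho_t,\rho_t^+)+\T(\tilde\rho_t,\rho_t^-)\gtrsim h^2$. The worst-case error is therefore at least a multiple of
\[
h^2+\min\{1,(qh)^{-1/2}\}\gtrsim q^{-2/5}.
\]

(c) Divide $[0,1]$ into intervals $I$ of length $h=1/\lceil q^{1/3}\rceil$, and let $\gamma_1=x_1+\kappa h\sum_I\iota_I\phi_I\,(1,0,0)$ with $\iota_I\in\{0,1\}$. Two hypotheses that differ in one $\iota_I$ have divergence $O(qh^3)=O(1)$. Their first moments differ by an amount of order $h^3$ in the squared $L^2(I)$-norm. Assouad's lemma gives a lower bound of order $h^{-1}h^3\simeq q^{-2/3}$.
\end{proof}

\begin{remark}[Necessity of separation]
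As in \cite{HK}, place the masses $2/3$ and $1/3$ at the positions $-d$ and $2d$ on a line, and compare with the mirror image. The moments up to order two agree, so the divergence is $O(qd^6)$. The distance in $\|\cdot\|_{-1}$ is of order $d$. For $d\simeq q^{-1/6}$, Lemma~\ref{lem:T}(a) shows that every estimator has $\E\,\err(\tilde\rho)\gtrsim q^{-1/3}$ for one of the two. Hence the bound on $\err$ in Theorem~\ref{thm:main} cannot be uniform as $r\to0$, even for cells at rest.
\end{remark}

\begin{thebibliography}{99}
\bibitem{SSW} B.~Schmitzer, K.~P.~Sch\"afers, and B.~Wirth. Dynamic cell imaging in PET with optimal transport regularization. \emph{IEEE Trans. Med. Imaging}, 39(5):1626--1635, 2020.
\bibitem{MSW} M.~Mauritz, B.~Schmitzer, and B.~Wirth. A Bayesian model for dynamic mass reconstruction from PET listmode data. arXiv:2311.17784, 2023.
\bibitem{MW} M.~Mauritz and B.~Wirth. Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction. arXiv:2407.17135, 2024.
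\bibitem{BF} K.~Bredies and S.~Fanzon. An optimal transport approach for solving dynamic inverse problems in spaces of measures. \emph{ESAIM Math. Model. Numer. Anal.}, 54(6):2351--2382, 2020.
\bibitem{BCFR} K.~Bredies, M.~Carioni, S.~Fanzon, and F.~Romero. On the extremal points of the ball of the Benamou--Brenier energy. \emph{Bull. Lond. Math. Soc.}, 53, 2021.
\bibitem{AARW} G.~S.~Alberti, H.~Ammari, F.~Romero, and T.~Wintz. Dynamic spike superresolution and applications to ultrafast ultrasound imaging. \emph{SIAM J. Imaging Sci.}, 12, 2019.
\bibitem{HSW} M.~Holler, A.~Schl\"uter, and B.~Wirth. Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space. \emph{Appl. Comput. Harmon. Anal.}, 70:101631, 2024.
\bibitem{WH} F.~Werner and T.~Hohage. Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. \emph{Inverse Problems}, 28(10):104004, 2012.
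\bibitem{Chen} J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23, 1995.
\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\bibitem{ZV} Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
\bibitem{MvdG} E.~Mammen and S.~van de Geer. Penalized quasi-likelihood estimation in partial linear models. \emph{Ann. Statist.}, 25, 1997.
\bibitem{XY} S.~Xiang and W.~Yao. Semiparametric mixtures of nonparametric regressions. \emph{Ann. Inst. Statist. Math.}, 70, 2018.
\bibitem{San} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
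\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{dCG} Y.~de Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.}, 395, 2012.
\bibitem{Kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29, 1980.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
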